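# Optimistic Multiplicative Weights in Harmonic Games: Every Finite-Dimensional Continuum Is an Almost-Sure Limit Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic and extra-gradient variants of follow-the-regularized-leader approach the set of Nash equilibria in every harmonic game. Under a regularity condition, they converge to a single equilibrium at a linear rate. We determine what the set of limit points can be without such a condition, for the entropic regularizer and constant learning rates in the standard range. This set is always compact and connected, and we show that it obeys no further topological restriction beyond finite dimension. For every nonempty compact connected $K\subset\mathbb R^d$, we construct a three-player harmonic game in which the limit set is homeomorphic to $K$ for an open, full-measure set of initial conditions. The payoffs are real numbers tuned to $K$, while the number of actions depends only on $d$. The same game works for all learning rates in that range and all extrapolation coefficients, and the time averages of play have the same limit set. With two players, by contrast, the limit set is always a point.

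## 1. Introduction

A learning process can reach equilibrium in two senses. Its distance to the set of Nash equilibria may vanish, or it may settle on one equilibrium. Only the second predicts what the players end up doing. The two agree when equilibria are isolated and steps vanish, but many games have continua of equilibria.

This is common in *harmonic games*, the games of conflicting interests that complement potential games in the decompositions of Candogan et al. [2] and Abdou et al. [3]. Legacci, Mertikopoulos, Papadimitriou, Piliouras and Pradelski [1] proved that extrapolated follow-the-regularized-leader (FTRL+) converges to the Nash set of every harmonic game. Their abstract describes this as convergence to a Nash equilibrium, and they conjecture that the rate is linear.

Later work obtained these stronger conclusions under additional hypotheses. Extending the approach of Anagnostides et al. [4], Zhou, Dong and Wang [5] proved convergence to a point when the Nash set is discrete. Lazarsfeld et al. [6] proved linear convergence to an explicitly identified equilibrium, for small learning rates, under a nondegeneracy condition that always holds in polymatrix harmonic games. This leaves the following question:

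*What can the limit set of optimistic learning look like in an arbitrary harmonic game?*

We answer it up to homeomorphism for the entropic regularizer, a case that includes optimistic and extra-gradient multiplicative weights. Under the learning-rate condition of [1], the limit set is a *continuum*, that is, a nonempty compact connected set. Our results show that nothing more can be said.

1. In continuous time, for each continuum $K\subset\mathbb R^d$, we construct a rational differential equation whose time averages accumulate exactly on $K$, from every initial condition outside one proper subspace (Theorem 1).
2. In discrete time, we construct a three-player harmonic game in which FTRL+ follows this equation while approaching the Nash set (Theorem 2). For an open, full-measure set of initial conditions:
   - (a) the limit set of play is homeomorphic to $K$, through a ratio of linear functions that does not depend on $K$;
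   - (b) the time averages of play have the same limit set;
   - (c) the distance to the Nash set at stage $n$ is of exact order $1/n$.

For example, there is a harmonic game in which almost every run of optimistic multiplicative weights accumulates on a Sierpiński carpet of equilibria. In another game of the same size, it accumulates on a pseudo-arc. In particular, neither pointwise convergence nor a linear rate survives the removal of the hypotheses in [5, 6].

Several earlier results are related to ours. Moon [7] shows that fictitious play can fail to converge to a point in zero-sum games. Andrade, Frongillo and Piliouras [8] show that the replicator dynamics of general matrix games can approximate arbitrary dynamical systems; in our setting, play is also forced to approach equilibrium. Sigmund [9] realizes prescribed continua of time averages in chaotic systems, along specially chosen orbits.

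Our proof uses the universal differential equation of Bournez and Pouly [10] as a black box. That equation requires an exactly specified initial condition, and much of our work goes into replacing one initial condition by almost all of them. Periodic error correction is a familiar device in analog computation [11]. Our slow–fast and shadowing estimates follow ideas of Fenichel [12] and of Benaïm and Hirsch [13], but are proved here directly.

## 2. Preliminaries

### 2.1. Harmonic games

Consider a finite game with players $i=1,\dots,N$, action sets $\mathcal A_i$ and mixed strategy profiles $x=(x_1,\dots,x_N)$. Let $v_i(x)\in\mathbb R^{\mathcal A_i}$ list the payoffs of player $i$'s actions against $x_{-i}$. We put $\|x\|^2=\sum_i\|x_i\|_1^2$ and fix constants $G_i>0$ with $\|v_i(x)-v_i(x')\|_\infty\le G_i\|x-x'\|$.

By [1, Proposition A.4], a game is harmonic if and only if it has a *strategic center*. This consists of weights $m_i>0$ and a fully mixed profile $q$ such that
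$$\sum_i m_i\langle v_i(x),x_i-q_i\rangle=0\qquad\text{for all }x. \tag{HG}$$

### 2.2. Extrapolated FTRL and its limit sets

Throughout, the regularizer is entropic. A score vector $y$ determines the profile $x=Q(y)$ with $x_{i\alpha}\propto\exp(\eta_i y_{i\alpha})$, where $\eta_i>0$ is player $i$'s learning rate. The scores evolve as
$$\begin{aligned}
y_{i,n+1/2}&=y_{i,n}+\lambda_i v_i(x_n)+(1-\lambda_i)v_i(x_{n-1/2}),\\
y_{i,n+1}&=y_{i,n}+v_i(x_{n+1/2}),
\end{aligned}\tag{FTRL+}$$
from an arbitrary initial condition $y_{1/2}=y_1$. The extrapolation coefficients $\lambda_i\in[0,1]$ interpolate between the optimistic method ($\lambda_i=0$) and the extra-gradient method ($\lambda_i=1$). We call the learning rates *admissible* if they satisfy the condition of [1]:
$$\eta_i\le \frac{m_i}{2(N+2)\max_j m_jG_j}.$$

The *limit set* of a sequence or curve is its set of subsequential limits. We write $\mathcal L(y_1)$ for the limit set of $(x_n)$.

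**Proposition 1.** *In a harmonic game with admissible learning rates, $\mathcal L(y_1)$ is a continuum of fully mixed Nash equilibria. If $N=2$, it is a single point.*

The first assertion follows from the analysis of [1], and the second from a standard argument for zero-sum games [14]. Appendix A recalls both.

## 3. Continuous-time analysis: Prescribed time averages

We first construct the motion that the players will follow.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a continuum. There is a complete vector field $R$ on a space $\mathbb R^m$, with coordinates $\xi=(t,U,\theta,Z)\in\mathbb R\times\mathbb R^d\times\mathbb R^2\times\mathbb R^{m-d-3}$, such that:*

1. *$R=\hat R/\hat R_1$, where $\hat R$ is polynomial and its first component $\hat R_1$ is positive everywhere. In particular, $\dot t=1$.*
2. *The subspace $\{\theta=0\}$ is invariant.*
3. *Along every solution with $\theta\ne0$, both as $t\to+\infty$ and as $t\to-\infty$, we have $(\theta,Z)/t\to0$, and $U/t$ stays bounded and has limit set $K$.*

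*The dimension $m$ and a bound on the degree of $\hat R$ depend only on $d$.*

The theorem of Bournez and Pouly supplies one special orbit whose projection accumulates on $K$. An oscillator $\theta$ makes $Z$ replay longer and longer initial segments of this orbit, and resets $Z$ with growing precision between replays. The resets erase the initial value of $Z$. The variable $U$ integrates the output, so the brief resets do not affect $U/t$. Appendix B gives the proof.

Next we transfer $R$ to a simplex. Let $\mathcal C=\{0,1,\dots,m,*\}$. For $s\in\Delta(\mathcal C)$, put $a_j=s_j-s_*$ for $0\le j\le m$. Where $a_0\ne0$, set
$$\xi=(a_1,\dots,a_m)/a_0 .$$
Write $a_U$ and $a_\theta$ for the blocks of $a$ corresponding to $U$ and $\theta$, so that $U/t=a_U/a_1$.

**Lemma 1.** *There is a polynomial vector field $W$ on the affine hull of $\Delta(\mathcal C)$, of degree bounded in terms of $d$, such that:*

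1. *Each $M_\alpha=W_\alpha/s_\alpha$ is a polynomial, and $\sum_\alpha M_\alpha=\sum_\alpha s_\alpha M_\alpha=0$.*
2. *$W$ is divisible by $a_0^2$ and is tangent to $\{a_\theta=0\}$.*
3. *On the part of the open simplex where $a_0\neq0$, the flow of $W$ satisfies $\dot\xi=\Psi(s)R(\xi)$, with $\Psi$ continuous and positive.*

The first property makes $W$ a replicator field that conserves $\prod_\alpha s_\alpha$. This is what makes it compatible with (HG).

## 4. Discrete-time analysis: Arbitrary limit sets via extrapolation

### 4.1. The game

The polynomials $M_\alpha$ have high degree in one player's own strategy, so they are not payoffs of a finite game. We add actions whose probabilities compute them.

A *coin* $k$ is a pair of actions $k^+,k^-$ of one player. Its *value* is $z_k=x_{k^+}-x_{k^-}$, and we denote the value of a named coin by its name. Player 1 also has one action for each $\alpha\in\mathcal C$, with value $z_\alpha=x_{1\alpha}-1/|\mathcal A_1|$.

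Using $\sum_\alpha s_\alpha=1$, write the $M_\alpha$ as homogeneous polynomials of a common degree $D$ depending only on $d$. Let $\omega$ range over words of length at most $D+1$ in the alphabet $\mathcal C\cup\{b\}$. The actions are as follows.

| Player | Actions |
|---|---|
| 1 | the set $\mathcal C$; the coin $c$; coins $w_\omega$ for words ending in $b$ |
| 2 | coins $p,r$; coins $p_\omega$ for nonempty words |
| 3 | coins $w,\bar w,e,b$; coins $w_\omega$ for words ending in $\mathcal C$ |

Put $p_\varnothing=p$, and let $z^\omega$ be the product of the values of the letters of $\omega$. Choose coefficients $M_{\alpha\omega}$ and define $P_\alpha$ by
$$b\,M_\alpha\big((x_{1j})_{j\in\mathcal C}\big)=\sum_\omega M_{\alpha\omega}z^\omega,\qquad P_\alpha=\sum_\omega M_{\alpha\omega}\,p_\omega .$$
In the game $\Gamma_K$, action $k^\pm$ earns $\pm f_k$ and action $\alpha\in\mathcal C$ earns $f_\alpha$, where
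$$\begin{gathered}
f_c=-w-p\bar w-er,\qquad f_p=w,\qquad f_w=c-p,\\
f_r=\bar w,\qquad f_{\bar w}=cp-r,\qquad f_e=cr,
\end{gathered}\tag{1}$$
$$f_{p_{\omega j}}=w_{\omega j},\qquad f_{w_{\omega j}}=z_jp_\omega-p_{\omega j},\tag{2}$$
$$f_\alpha=bP_\alpha-\sum_\omega p_\omega w_{\omega\alpha},\qquad
f_b=-\sum_{\alpha\in\mathcal C} z_\alpha P_\alpha-\sum_\omega p_\omega w_{\omega b}.\tag{3}$$
In (2) and (3), $\omega$ has length at most $D$ and $j$ is a letter.

Each monomial in the payoff of an action contains at most one value from each opponent and none from the action's owner. These formulas therefore define a finite game. Term-by-term cancellation gives $\sum z_kf_k=0$, where the sum runs over all coins and all of $\mathcal C$. This is (HG) with $q$ uniform and $m_1=m_2=m_3=1$. Admissibility in $\Gamma_K$ always refers to these weights.

### 4.2. Results

**Theorem 2.** *Let $K\subset\mathbb R^d$ be a continuum. The game $\Gamma_K$ is a three-player harmonic game whose action sets depend only on $d$. Run entropic (FTRL+) in $\Gamma_K$ with any admissible learning rates and any $\lambda_i\in[0,1]$. There is an open set of initial conditions $y_1$, with Lebesgue-null complement, on which the following hold.*

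1. *The map*
$$\pi(x)=\left(\frac{x_{1j}-x_{1*}}{x_{11}-x_{1*}}\right)_{j=2,\dots,d+1}$$
*is a homeomorphism from $\mathcal L(y_1)$ onto $K$.*
2. *The averages $n^{-1}\sum_{k\le n}x_k$ also have limit set $\mathcal L(y_1)$.*
3. *The distance from $x_n$ to the Nash set is $\Theta(1/n)$.*

Some initial conditions must be excluded, since fully mixed equilibria are stationary. In $\Gamma_K$, these include the initialization $y_1=0$ used in [1]. Duplicating actions covers that convention as well.

**Corollary 1.** *A metric space is homeomorphic to a limit set of entropic (FTRL+), with admissible learning rates in a finite harmonic game, if and only if it is a continuum of finite covering dimension. Every such space occurs with three players and $y_1=0$.*

The mechanism behind Theorem 2 has three parts.

1. **Extrapolation enforces constraints.** The coins $w,\bar w,w_\omega$ take part in bilinear zero-sum interactions, which extrapolation damps geometrically. This enforces $p\approx c$, $r\approx c^2$ and $p_\omega\approx c\,z^\omega$.
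2. **The coin $c$ acts as a clock.** Under these constraints, (1) makes $|c|$ decay at a rate of order $c^2$. Hence $|c_n|\asymp1/n$, which is square-summable but not summable.
3. **The clock drives $W$.** By (3), player 1's conditional distribution on $\mathcal C$ takes an Euler step of size $\asymp1/n$ along $W$ at stage $n$. The total time is infinite and the errors are summable.

Appendix C makes these approximations precise. Appendix D shows that the ways in which the mechanism can stall affect only a null set of initial conditions.

## 5. Concluding remarks

For entropic FTRL+, compactness, connectedness and finite dimension are the only topological properties shared by all limit sets in harmonic games. Discarding a null set of initial conditions, lowering the constant learning rates and averaging the iterates do not change this.

The games $\Gamma_K$ are large and degenerate, and their payoffs encode $K$ with infinite precision. Some such encoding is unavoidable, because there are uncountably many homeomorphism types of continua. We make no claim about perturbations of the payoffs. The construction also uses the rational form of the replicator equation, and we leave open whether a single game can realize $K$ for all regularizers.

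## Appendix A. Basic properties of FTRL+

Let $(m,q)$ be a strategic center, let $\bar G=\max_jm_jG_j$, and put
$$E_n(q)=\sum_i\frac{m_i}{\eta_i}\mathrm{KL}(q_i\,\|\,x_{i,n})+\frac{N\bar G}2\|x_n-x_{n-1/2}\|^2 .$$
The one-step estimate in the proof of [1, Proposition D.2] does not use the initialization. For admissible learning rates, it gives
$$E_{n+1}(q)\le E_n(q)-\bar G\big(\|x_{n+1}-x_{n+1/2}\|^2+\|x_{n+1/2}-x_n\|^2\big).\tag{A.1}$$

*Proof of Proposition 1.* By (A.1), the iterates stay in a compact set of fully mixed profiles and their steps vanish. So $\mathcal L(y_1)$ is a continuum. Up to a constant vector, $\eta_iv_i(x_{n+1/2})$ equals $\log x_{i,n+1}-\log x_{i,n}$, which tends to zero. Thus every $v_i(x^*)$ is a constant vector at a limit point $x^*$, and $x^*$ is an equilibrium.

If $N=2$, applying (HG) at $(x_1^*,x_2)$ gives $\langle v_1(x),x_1^*-q_1\rangle=0$ for all $x$, and likewise for player 2. So $(m,x^*)$ is a strategic center. Then $E_n(x^*)$ is nonincreasing and vanishes along a subsequence, so $x_n\to x^*$. ∎

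**Lemma A.1.** *Suppose that $N=3$, all $m_i=1$ and the learning rates are admissible. In the norm $\|y\|^2=\sum_i\eta_i^2\|y_i\|_\infty^2$, any two orbits satisfy*
$$\|y_{n-1/2}-y'_{n-1/2}\|\le2\|y_n-y_n'\|,\qquad \|y_{n+1}-y'_{n+1}\|\ge0.7\,\|y_n-y_n'\| .$$
*In particular, a set of initial conditions is null if its image under $y_1\mapsto y_n$ is null.*

*Proof.* The logit map is 1-Lipschitz from $\ell^\infty$ to $\ell^1$, so each map $\eta_iv_i\circ Q$ is $\frac1{10}$-Lipschitz into $\ell^\infty$. The first inequality holds for $n=1$. Assume it at $n$, and let $\varepsilon=\|y_n-y_n'\|$. Since $\sqrt3/10<0.2$,
$$\|y_{n+1/2}-y'_{n+1/2}\|\le1.4\,\varepsilon,\qquad \|y_{n+1}-y'_{n+1}\|\ge\varepsilon-0.28\,\varepsilon .$$
This closes the induction. It follows that $y_1$ is a Lipschitz function of $y_n$. ∎

## Appendix B. Continuous-time analysis

We use the following result.

**Theorem** (Bournez and Pouly [10, Theorem 1.3]). *There is a fixed polynomial vector field on a Euclidean space with the following property. For all continuous $f:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, it has a solution defined on $\mathbb R$ whose first coordinate differs from $f(t)$ by at most $\varepsilon(t)$ for all $t$.*

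*Proof of Theorem 1.*

*Step 1: One orbit.* Since $K$ is a continuum, for each $k$ it contains a finite, $1/k$-dense chain of points with consecutive distances below $1/k$, starting at any prescribed point. Concatenating these chains by line segments gives a bounded continuous curve with limit set $K$.

Take $d$ copies of the Bournez–Pouly system, with $\varepsilon(t)=e^{-t}$, and add a coordinate with derivative 1. This gives a polynomial field $Y_0$, depending only on $d$, and a coordinate projection $\mathrm{pr}$ onto $\mathbb R^d$. One forward orbit of $Y_0$ tends to infinity, and its projection is bounded with limit set $K$.

Put $Y(Z)=\varepsilon_0Y_0(Z)/(1+|Z|^2)^j$. For $j$ large and $\varepsilon_0$ small, $Y$ is $\frac1{10}$-Lipschitz, satisfies $|Y|\le1$, and vanishes at infinity. The same orbit, reparametrized, is a solution $Z^*:[0,\infty)\to\mathbb R^{m-d-3}$ of $Y$ with $\dot Z^*\to0$.

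*Step 2: Replaying the orbit.* Let
$$L=\log(1+t^2\theta_1^2),\qquad g=\frac{t^5}{1+t^8\theta_1^2},$$
and define $R$ by
$$\dot t=1,\qquad \dot U=\mathrm{pr}\,Z,\qquad\dot\theta=(-\theta_2,\theta_1),\qquad \dot Z=\dot L\,Y(Z)-g\,(Z-Z^*(0)).$$
Here $\dot L$ stands for the rational function $(2t\theta_1^2-2t^2\theta_1\theta_2)/(1+t^2\theta_1^2)$.

The field is complete because $Y$ is Lipschitz. Clearing the positive denominators gives property 1, and property 2 is immediate. The set $K$ enters only through $Z^*(0)$. The map $(t,U,\theta_1,\theta_2,Z)\mapsto(-t,-U,\theta_1,-\theta_2,Z)$ reverses time and preserves $U/t$, so it suffices to treat $t\to+\infty$.

*Step 3: Forgetting the initial condition.* Fix a solution with $\theta\neq0$, parametrized by $t$, and put $\mathcal E=|Z-Z^*(L)|$. Since $gL\le g\,t^2\theta_1^2\le1/t$, we have almost everywhere
$$\dot{\mathcal E}\le\big(\tfrac1{10}|\dot L|-g\big)\mathcal E+1/t .$$
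Consider an interval of length at most $\pi$ ending at a large time $T$. On it,
$$|\dot L|\le \frac2t+\Big|\frac{d}{dt}\log(1+T^2\theta_1^2)\Big|,$$
so $\int|\dot L|\le4\log T+O(1)$.

If the length is exactly $\pi$, the interval contains a subinterval of length $T^{-4}$ adjacent to a zero of $\theta_1$. There $g\asymp T^5$, so $\int g$ is at least a constant multiple of $T$. Splitting $[\tau,t]$ into intervals of length $\pi$ and one remainder gives, for large $\tau\le t$,
$$\exp\int_\tau^t\big(\tfrac1{10}|\dot L|-g\big)\le Ct^{2/5}e^{-(t-\tau)} .$$
Grönwall's inequality now yields $\mathcal E=O(t^{-3/5})$. In particular, $Z=O(\log t)$.

*Step 4: Averaging.* Fix $\delta>0$. Outside a fraction $O(\delta)$ of the times $\tau\in[0,t]$, we have $\tau\ge\delta t$ and $|\theta_1(\tau)|\ge\delta$. For those times, $L(\tau)=2\log t+O_\delta(1)$. Since $\dot Z^*\to0$ and $\mathrm{pr}\,Z^*$ is bounded, letting $\delta\to0$ gives
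$$U(t)/t=\mathrm{pr}\,Z^*(2\log t)+o(1).$$
This proves property 3. ∎

*Proof of Lemma 1.* Let $\bar s$ be the uniform distribution. The $a_j$ are linear coordinates for $s-\bar s$. Choose $k$, depending only on $d$, with $2k+1\ge\deg\hat R+2$. Let $X$ be the polynomial field given in these coordinates by
$$\dot a_0=0,\qquad \dot a_j=a_0^{2k+1}\hat R_j(\xi)\quad(1\le j\le m).$$
Write $X_\alpha$ for its components in the coordinates $s_\alpha$, and set
$$I=\sum_\alpha\Big(\frac{\bar s_\alpha}{s_\alpha}-1\Big),\qquad
W=\Big(\prod_\alpha s_\alpha\Big)^2\Big[I\,X+\Big(\sum_\alpha \frac{X_\alpha}{s_\alpha}\Big)(s-\bar s)\Big].$$
The prefactor clears all denominators in $W_\alpha/s_\alpha$. Property 1 follows from $\sum_\alpha X_\alpha=0$ and $\sum_\alpha(s_\alpha-\bar s_\alpha)/s_\alpha=-I$. Property 2 is inherited from $X$.

The radial term does not move $\xi$, so property 3 holds with $\Psi=(\prod_\alpha s_\alpha)^2I\,a_0^{2k}\hat R_1(\xi)$. Finally, $I>0$ for $s\ne\bar s$ by the arithmetic–harmonic mean inequality. ∎

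## Appendix C. The dynamics near the Nash set

Fix $\Gamma_K$, the parameters of the algorithm and a closed ball of initial conditions. Since the ball is arbitrary, it suffices to work within it. Constants may depend on these data.

### C.1. Coordinates

Write the scores of $k^\pm$ as $\bar y_k\pm y_k$. In these coordinates, $F=v\circ Q$ has components $F_k=f_k$ and $F_\alpha=f_\alpha$, and the $\bar y_k$ never change. For a coin of player $i$,
$$z_k=(x_{k^+}+x_{k^-})\tanh(\eta_iy_k)=H_k(y)\,y_k,$$
where $H_k$ is smooth and $0<H_k\le\eta_i\le\frac1{10}$. The last bound holds because $f_p=w$ forces $G_2\ge1$.

Call all coins other than $e$ and $b$ *small*, and let $\zeta$ collect their scores $y_k$. The remaining coordinates are $\sigma=(s,\varpi)$. Here $s$ is player 1's conditional distribution on $\mathcal C$, and $\varpi$ consists of $y_b$, $y_e$, $\sum_{\alpha\in\mathcal C}y_\alpha$ and all the $\bar y_k$.

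We have $F=0$ if and only if $\zeta=0$. Indeed, $F=0$ forces $w=\bar w=w_\omega=0$, $p=c$, $r=c^2$ and $c^3=0$, and then $p_\omega=0$ by induction. The converse is immediate. Since every player owns a coin, these points give exactly the fully mixed equilibria.

The state of the algorithm is $\Omega_n=(y_n,\ell_n)$, where $\ell_n=y_{n-1/2}-y_n$. It evolves by a smooth map $\mathcal T$, which fixes the linear subspace $\mathcal F=\{\zeta=0,\ell=0\}$ pointwise.

By (A.1) and the constancy of the $\bar y_k$, all states lie in one compact set. In particular, all $\sigma_n$ lie in a compact convex set $\Sigma$ on which $s$ is fully mixed. Moreover, $\ell_n\to0$ and $F(y_{n+1/2})=y_{n+1}-y_n\to0$. Hence every orbit approaches $\mathcal F$.

Define
$$\kappa=y_c+y_p-e\,y_{\bar w}+p\,y_r,\qquad
\varphi=\big((F_k(y))_{k\text{ small},\,k\ne c},\ \ell\big),\qquad \rho=|\kappa|+|\varphi| .$$
A superscript $+$ denotes the value after one iteration, and $\Delta$ denotes the corresponding increment.

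### C.2. Normal form

**Lemma C.1.** *The functions $(\sigma,\kappa,\varphi)$ are smooth coordinates near $\mathcal F$. Uniformly for $\sigma\in\Sigma$,*
$$\begin{aligned}
\varphi^+&=B(\sigma)\varphi+O(\rho^2),\\
\kappa^+&=\kappa-e(\sigma)\gamma(\sigma)^2\kappa^2+O(\rho|\varphi|+\rho^3),\\
\sigma^+&=\sigma+\kappa V(\sigma)+O(|\varphi|+\rho^2).
\end{aligned}\tag{C.1}$$
*Here $B(\sigma)$ has spectral radius less than 1, $\gamma>0$, and $e(\sigma)$ is the value of $e$ at $\zeta=0$. The field $V$ equals $(\chi(\sigma)W(s),0)$, where $\chi$ is $y_b^2$ times a positive smooth function.*

*Moreover, there are a smooth matrix $J(\sigma)$ and a smooth covector $l(\sigma)$ such that $\tilde\sigma=\sigma-J(\sigma)\zeta$ satisfies*
$$\tilde\sigma^+=\tilde\sigma+(\kappa+l(\sigma)\varphi)V(\sigma)+O(\rho^2).\tag{C.2}$$

All coefficients and remainders are smooth. By Taylor's theorem, each remainder is a combination of monomials in $(\kappa,\varphi)$ of the indicated orders, with smooth coefficients. We may therefore differentiate these estimates.

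*Proof.*

*Step 1: The kernel.* Let $A(\sigma)=\partial_\zeta F_\zeta(\sigma,0)$. Linearizing the equations $F_k=0$ for small $k\ne c$ gives
$$w=\bar w=w_\omega=r=0,\qquad p=c,\qquad p_\omega=c\,z^\omega. \tag{C.3}$$
These equations define a line. The linearization of $F_c$ also vanishes on it, so the line is $\ker A(\sigma)$. On it, $c=p=\gamma\kappa$ to first order, where $\gamma=(H_c^{-1}+H_p^{-1})^{-1}$.

Thus $d\kappa$ and the $dF_k$, for small $k\ne c$, form a basis of covectors in $\zeta$. The inverse function theorem gives the coordinates.

*Step 2: Linear stability.* Order the small coins in blocks: first $\{r,\bar w\}$, then $\{c,p,w\}$, then $\{p_\omega,w_\omega\}$ by increasing word length. By (1) and (2), $A(\sigma)$ is block triangular.

Each diagonal block has the form $S_0H$, where $H=\operatorname{diag}(H_k)$ and $S_0$ is skew-symmetric of norm at most $\sqrt2$. Only the block $\{c,p,w\}$ is singular, and its kernel is one-dimensional. Conjugating by $H^{1/2}$ turns the linearized algorithm on a block into
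$$X_{n+1/2}=X_n+\lambda SX_n+(\mathrm{Id}-\lambda)SX_{n-1/2},\qquad X_{n+1}=X_n+SX_{n+1/2}.$$
Here $S$ is skew-symmetric with $\|S\|\le\sqrt2/10$, and $\lambda$ is diagonal with entries in $[0,1]$.

Put $A_n=|X_{n+1/2}-X_n|$ and $B_n=|X_n-X_{n-1/2}|$. Skew-symmetry and the update rule give
$$|X_{n+1}|^2=|X_n|^2+B_{n+1}^2-A_n^2,\qquad B_{n+1}\le\|S\|(A_n+B_n).$$
So $|X_n|^2+B_n^2$ decreases by at least $(1-4\|S\|^2)(A_n^2+B_n^2)$. The linear update is therefore nonexpansive in a Euclidean norm, and it preserves that norm only on its fixed space $\ker S\times\{0\}$. It is a strict contraction on the invariant orthogonal complement.

The components of $\ell$ outside the small coins do not affect the next state to first order, because $F(\sigma,0)=0$. Hence the linearization in $(\zeta,\ell)$ has a simple eigenvalue 1, with eigenline $\{\varphi=0\}$, and all other eigenvalues lie in the open unit disc. This proves the first line of (C.1).

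*Step 3: The motion of $\sigma$.* Let $\mu=\sum_{\alpha\in\mathcal C}x_{1\alpha}$. On the line (C.3), to first order,
$$f_\alpha=c\,b^2\mu^DM_\alpha(s).$$
By Lemma 1(1), $f_b$ and $\sum_\alpha f_\alpha$ vanish there to first order, and so does $f_e=cr$. Differentiating the logit map gives the third line of (C.1), with $\chi=\eta_1\gamma b^2\mu^D$.

More precisely, $\Delta\sigma=J_0(\sigma)\zeta_{n+1/2}+O(\rho^2)$ for a smooth matrix $J_0$. The map $J_0-V\,d\kappa$ vanishes on $\ker A$, so by Step 1 it equals $JA$ for a smooth $J$. We also have $\Delta\zeta=A\zeta_{n+1/2}+O(\rho^2)$ and $d\kappa(\zeta_{n+1/2})=\kappa+l\varphi+O(\rho^2)$ for a smooth $l$. Together these give (C.2).

*Step 4: The clock.* For a function $P$ of the scores, let $\operatorname{osc}P$ be its oscillation over $y_n,y_{n+1/2},y_{n+1}$. Put $[y_k]=|y_{k,n}|+|y_{k,n+1}|$. Then
$$\Delta(P\,y_k)=(PF_k)(y_{n+1/2})+O\big([y_k]\operatorname{osc}P\big).$$
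Apply this to $\kappa$ and to $\beta=y_e+c\,y_{\bar w}$. By (1),
$$\begin{aligned}
\Delta\kappa&=-(ecp)(y_{n+1/2})+O\big([y_{\bar w}]\operatorname{osc}e+[y_r]\operatorname{osc}p\big),\\
\Delta\beta&=(c^2p)(y_{n+1/2})+O\big([y_{\bar w}]\operatorname{osc}c\big).
\end{aligned}\tag{C.4}$$
At all three points, $c$ and $p$ equal $\gamma\kappa+O(|\varphi|+\rho^2)$, while $y_{\bar w}$ and $y_r$ are $O(|\varphi|+\rho^2)$. Every oscillation is $O(\rho)$. This gives the second line of (C.1). ∎

### C.3. Fast and slow orbits

Put $|\varphi|_\sigma^2=\sum_{j\ge0}|B(\sigma)^j\varphi|^2$. These norms depend continuously on $\sigma$, and $B(\sigma)$ contracts them uniformly over $\Sigma$. With $\nu_n=|\varphi_n|_{\sigma_n}$, there is therefore a $\vartheta<1$ such that, near $\mathcal F$,
$$\nu_{n+1}\le\vartheta\nu_n+C\kappa_n^2,\qquad|\Delta\kappa_n|\le C(\kappa_n^2+\nu_n^2).\tag{C.5}$$
We take $\vartheta$ strictly above the uniform contraction factor, and fix $\vartheta_1\in(\vartheta,1)$.

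**Lemma C.2.** *Every orbit is of one of two types.*

- *Fast: $\operatorname{dist}(\Omega_n,\mathcal F)\le\vartheta_1^n$ for all large $n$.*
- *Slow: $\kappa_n$ eventually has constant sign, $|\kappa_n|\asymp1/n$, $\varphi_n=O(n^{-2})$, and $y_{e,n}$ has a nonzero limit of that same sign.*

*Proof.* If $|\kappa_n|\le\nu_n$ for all large $n$, then $\nu_{n+1}\le(\vartheta+o(1))\nu_n$, and the orbit is fast.

Otherwise, $\nu_n<|\kappa_n|$ at arbitrarily late times. By (C.5), this inequality eventually persists, and $\kappa_{n+1}/\kappa_n\to1$. Dividing the first inequality in (C.5) by $\kappa_{n+1}^2$ then shows that $\nu_n=O(\kappa_n^2)$.

In this regime, $[y_{\bar w}]$, $[y_r]$, $\operatorname{osc}c$ and $\operatorname{osc}p$ are $O(\kappa^2)$. Also, $F_e=cr=O(|\kappa|^3)$ at $y_n$ and $y_{n\pm1/2}$, so $\operatorname{osc}e=O(|y_e\kappa|+|\kappa|^3)$. Thus (C.4) becomes
$$\Delta\kappa=-H_e\gamma^2y_e\kappa^2(1+O(\kappa))+O(\kappa^4),\qquad
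\Delta\beta=\gamma^3\kappa^3(1+O(\kappa)),\tag{C.6}$$
and $y_e=\beta+O(|\kappa|^3)$. These relations are unchanged when $\kappa,\beta,y_e$ all change sign, so assume $\kappa_n>0$.

The sequence $\beta_n$ is bounded and eventually increasing, so it converges. Suppose that its limit is at most zero. Then, for some $C_0>0$ and all large $n$,
$$\beta_n\le-C_0\sum_{k\ge n}\kappa_k^3,\qquad \Delta\kappa_n\ge C_0|\beta_n|\kappa_n^2-C\kappa_n^4 .$$
Summing the second inequality gives $\kappa_n\le C\sum_{k\ge n}\kappa_k^4=o(|\beta_n|)$. It follows that $\Delta\kappa_n>0$ eventually, which contradicts $\kappa_n\to0$.

The limit is therefore positive. Hence $\Delta(1/\kappa_n)\asymp1$ and $\kappa_n\asymp1/n$. ∎

## Appendix D. Discrete-time analysis

### D.1. Slow orbits follow the flow

On a slow orbit, (C.1) gives
$$\Delta s_n=h_nW(s_n)+O(n^{-2}),\qquad\Delta\varpi_n=O(n^{-2}),\qquad h_n=\kappa_n\chi(\sigma_n).\tag{D.1}$$
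In particular, $\varpi_n=\varpi_\infty+O(1/n)$. Whenever $|a_{0,n}|\ge n^{-1/2}$, Taylor's formula and Lemma 1(3) show that $t_n=a_{1,n}/a_{0,n}$ satisfies
$$\Delta t_n=h_n\Psi(s_n)+O\big(n^{-2}|a_{0,n}|^{-3}\big).\tag{D.2}$$

**Lemma D.1.** *Consider a slow orbit with $\lim y_{b,n}\ne0$, and put $\tau_n=\sum_{k<n}h_k$. Then $a_{0,n}\to0$, and there is a solution $s^*$ of $W$ with $s_n=s^*(\tau_n)+O(1/n)$.*

*Proof.* Eventually $h_n$ has constant sign and $|h_n|\asymp1/n$. Suppose that $|a_{0,n}|\ge\varepsilon$ infinitely often.

Since $W=O(a_0^2)$, we have $|\Delta(1/a_{0,n})|\le C/n$ for large $n$, as long as $a_{0,n}^2\ge1/n$. Starting from a late time with $|a_{0,n}|\ge\varepsilon$, induction gives $1/|a_{0,n}|=O(\log n)$. The errors in (D.2) are then summable. As $t_n$ is bounded along a subsequence, $\sum_n\Psi(s_n)/n<\infty$.

On the other hand, $|\Delta a_{0,n}|\le C/n$. So every late visit to $\{|a_0|\ge\varepsilon\}$ begins an interval $[n,(1+\varepsilon')n]$ on which $|a_0|\ge\varepsilon/2$, with $\varepsilon'>0$ fixed. Each such interval contributes at least a fixed positive amount to the series. This contradiction proves $a_{0,n}\to0$.

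Multiply $W$ by a fixed compactly supported cutoff equal to 1 near the simplex, and by a smooth cutoff in $a_0/\delta$. The resulting field is globally $O(\delta)$-Lipschitz and agrees with $W$ on the simplex where $|a_0|\le\delta$. Let $\Theta$ be its flow.

For large $k$, we have $s_{k+1}=\Theta_{h_k}(s_k)+O(k^{-2})$. If $\delta$ is small, then for all large $n$ and all $k\ge n$,
$$\big|\Theta_{\tau_n-\tau_{k+1}}(s_{k+1})-\Theta_{\tau_n-\tau_k}(s_k)\big|\le C(k/n)^{1/2}k^{-2}.$$
Summing over $k\ge n$ shows that $s^*(\tau)=\lim_k\Theta_{\tau-\tau_k}(s_k)$ exists and satisfies $s^*(\tau_n)=s_n+O(1/n)$. Its tail lies where the two fields agree, so the tail is a solution of $W$. ∎

It follows that $y_{b,n}a_{0,n}\to0$ on *every* slow orbit.

### D.2. The exceptional orbits

**Lemma D.2.** *The initial conditions of fast orbits form a null set.*

*Proof.* By (C.1), a fast orbit converges to a point of $\mathcal F$. At each point of $\mathcal F$, the derivative of $\mathcal T$ has spectral radius 1, and $\partial\kappa/\partial y_c=1$. Choose $\varepsilon>0$ with $(1+\varepsilon)\vartheta_1<1$. The point has a compact convex neighborhood $\mathcal U$ on which $\mathcal T$ is $(1+\varepsilon)$-Lipschitz in some norm and $\partial\kappa/\partial y_c\ge1/2$. The interiors of countably many such neighborhoods cover $\mathcal F$.

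Fix $\mathcal U$ and $n_0$. Consider the compact set of initial conditions for which $\Omega_n\in\mathcal U$ and $\operatorname{dist}(\Omega_n,\mathcal F)\le\vartheta_1^n$ for all $n\ge n_0$.

The function $\kappa\circ\mathcal T-\kappa$ vanishes to second order on $\mathcal F$, and $\kappa_{n_0}=-\sum_{n\ge n_0}\Delta\kappa_n$. For two of these orbits, Lemma A.1 therefore gives
$$|\kappa_{n_0}-\kappa'_{n_0}|\le C\sum_{n\ge n_0}\vartheta_1^n(1+\varepsilon)^{n-n_0}|\Omega_{n_0}-\Omega'_{n_0}|\le C'\vartheta_1^{n_0}|y_{n_0}-y'_{n_0}| .$$
For large $n_0$, the possible values of $y_{n_0}$ thus meet each line parallel to the $y_c$-axis at most once. By Fubini's theorem they form a null set. Lemma A.1 and a countable union finish the proof. ∎

Let $\psi$ be any of the three affine functions $y_b$, $a_0$, $a_\theta$ of $\sigma$. By Lemma 1(2) and the form of $V$,
$$D\psi\cdot V=\Xi_\psi\,\psi,\qquad\text{with $\Xi_\psi$ smooth and }\ \Xi_\psi=O(|y_ba_0|).\tag{D.3}$$

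**Lemma D.3.** *For each such $\psi$, the initial conditions of slow orbits with $\psi(\sigma_n)=O(1/n)$ form a null set.*

*Proof.*

*Step 1: Uniform pieces.* Fix a sign $\pm$ and an integer $C_1$. Consider the compact set of initial conditions for which, at all times $n\ge n_0$,
$$\begin{gathered}
|\zeta_n|+|\psi(\sigma_n)|\le C_1/n,\qquad|\varphi_n|\le C_1/n^2,\qquad 1/C_1\le\pm n\kappa_n\le C_1,\\
\pm y_{e,n}\ge0,\qquad |y_{b,n}a_{0,n}|\le\delta .
\end{gathered}$$
We will choose $\delta$ in terms of $C_1$, and show that this set is null for all large $n_0$. By Lemmas C.2 and D.1, countably many such sets cover the initial conditions in question. Constants below do not depend on $\delta$ or $n_0$.

*Step 2: Two orbits separate slowly.* For two orbits in the set, put
$$d_n^\sigma=|\sigma_n-\sigma_n'|,\qquad d_n^\kappa=|\log(\kappa_n/\kappa_n')|,\qquad d_n^\varphi=|\varphi_n-\varphi_n'|_{\sigma_n}.$$
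The field $V$ is $(y_ba_0)^2$ times a smooth function. On $\{|y_ba_0|\le\delta\}$, it is therefore $O(\delta)$ and $O(\delta)$-Lipschitz. Differentiating (C.1) gives, for large $n_0$ and some $C\ge1$,
$$\begin{aligned}
d^\sigma_{n+1}&\le d^\sigma_n+C(\delta/n+1/n^2)(d^\sigma_n+d^\kappa_n)+Cd^\varphi_n,\\
d^\kappa_{n+1}&\le(1+C/n^2)\,d^\kappa_n+Cd^\sigma_n/n+Cd^\varphi_n,\\
d^\varphi_{n+1}&\le\vartheta d^\varphi_n+(C/n^2)(d^\sigma_n+d^\kappa_n).
\end{aligned}$$
For the second line, first vary $\kappa$ with $\sigma=\sigma_n$ and $\varphi=\varphi_n$ fixed. The derivative of $\log|\kappa^+|$ with respect to $\log|\kappa|$ is $1-e\gamma^2\kappa+O(n^{-2})$, and $e\kappa\ge0$. Its derivatives with respect to $\sigma$ and $\varphi$ are $O(1/n)$ and $O(1)$.

Set
$$d_n=d_n^\sigma+\frac{d_n^\kappa}{8C}+\frac{2C}{1-\vartheta}\,d_n^\varphi .$$
For small $\delta$ and large $n_0$, we obtain $d_{n+1}\le(1+\frac1{4n})d_n$. Hence
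$$d_n\le2(n/n_0)^{1/4}d_{n_0},\qquad d_n^\varphi\le C\big(\vartheta^{n-n_0}+(n/n_0)^{1/4}n^{-2}\big)d_{n_0}.\tag{D.4}$$

*Step 3: The coordinate $\psi$ is determined by the others.* Let $\tilde\psi=\psi(\tilde\sigma)$. By (C.2) and (D.3),
$$\tilde\psi^+=\big(\mathrm{Id}+(\kappa+l\varphi)\Xi_\psi\big)\tilde\psi+O(\rho^2).$$
Both orbits have $|\tilde\psi_n|\le C/n$. So, for small $\delta$, the difference $d_n^\psi=|\tilde\psi_n-\tilde\psi'_n|$ satisfies
$$d_n^\psi\le\big(1+\tfrac1{4n}\big)d_{n+1}^\psi+C\big(d_n/n^2+d_n^\varphi/n\big).$$
Iterate this inequality from $n_0$ to infinity. The boundary term vanishes because $d_n^\psi=O(1/n)$, and (D.4) yields
$$d_{n_0}^\psi\le Cd_{n_0}/n_0 .$$

Near $\zeta=0$, the functions $\tilde\sigma$, $\kappa$ and $F_k$ (for small $k\ne c$) are coordinates on score space. In these coordinates, fix a direction in $\tilde\sigma$ along which $\psi$ is nonconstant. If $y_{n_0}$ and $y'_{n_0}$ differ only in that direction, then $d_{n_0}^\kappa=0$, and Lemma A.1 gives $d_{n_0}\le Cd_{n_0}^\psi$.

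For large $n_0$, the two points must therefore coincide. Fubini's theorem and Lemma A.1 show that the set is null. ∎

### D.3. Proof of Theorem 2

Call an orbit *good* if it is slow and none of the three sequences $\psi(\sigma_n)$ is $O(1/n)$. By Lemmas C.2, D.2 and D.3, almost every orbit is good. Fix a good orbit.

*Step 1: The limit set.* By (D.1), $\lim y_{b,n}\ne0$. Let $s^*$ be the solution from Lemma D.1. Since the orbit is good, $s^*$ lies in neither of the invariant sets $\{a_0=0\}$ and $\{a_\theta=0\}$.

The product $\prod_\alpha s_\alpha^*$ is constant and $s^*\ne\bar s$. So $s^*$ lies on the boundary $\mathcal S$ of a compact convex set with $\bar s$ in its relative interior. On $\mathcal S$, the norm $|a|$ is bounded below, and $s\mapsto a/|a|$ is a homeomorphism onto the unit sphere.

By Lemma 1(3), $\xi(s^*)$ is a reparametrized solution of $R$ with $\theta\ne0$. It leaves every compact set, because $a_0\to0$. Since $R$ is complete, $t$ tends monotonically to $+\infty$ or $-\infty$. The sign of $a_0$ is constant, so Theorem 1 shows that $a/|a|$ has limit set
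$$\Big\{\pm\frac{(0,1,k,0,0)}{\sqrt{1+|k|^2}}:\ k\in K\Big\}$$
for one fixed choice of sign. Thus $a_U/a_1$ maps the limit set of $s^*$ homeomorphically onto $K$.

Since $h_n\to0$ and $|\tau_n|\to\infty$, the sequence $s_n$ has the same limit set as $s^*$. Also $\zeta_n\to0$ and $\varpi_n\to\varpi_\infty$. Therefore $\mathcal L(y_1)$ is the image of this set under the continuous injection $s\mapsto Q(s,\varpi_\infty,0)$. As $\pi=a_U/a_1$, assertion 1 follows.

*Step 2: Averages and rate.* We have $V(\sigma_n)\to0$, so $\Delta\sigma_n=o(1/n)$. Also $\Delta\zeta_n=O(n^{-2})$. Hence $\Delta x_n=o(1/n)$, and
$$x_n-\frac1n\sum_{k\le n}x_k=\frac1n\sum_{k<n}k\,\Delta x_k\to0 .$$
This proves assertion 2.

The equilibrium $Q(\sigma_n,0)$ lies within $O(1/n)$ of $x_n$. Conversely, $x_n$ stays away from the boundary, every fully mixed equilibrium has $c=0$, and $|c_n|\asymp1/n$. This proves assertion 3.

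*Step 3: Openness.* Take the ball of initial conditions large enough to contain $y_1$ in its interior. Assume $\kappa_n>0$; in the other case, reverse the signs of $\kappa$, $\beta$ and $t$ below.

By (D.3), the logarithmic derivatives of $|a_0|$ and $|a_\theta|$ along $s^*$ tend to zero. Since $|\tau_n|=O(\log n)$, all three functions satisfy $|\psi(\sigma_n)|=n^{-o(1)}$. Choose, in this order, $\beta_0>0$ small, $C_2$ large and $\delta>0$ small. For all large $n$, the orbit satisfies
$$\begin{gathered}
\nu_n<C_2\kappa_n^2,\qquad\beta_n>\beta_0,\qquad 1/C_2<n\kappa_n<C_2,\\
|\psi(\sigma_n)|>n^{-1/4}\ \text{ for all three }\psi,\qquad t_n>1/\delta+n^{-1/8}.
\end{gathered}\tag{D.5}$$

For large $n$, these inequalities pass from $n$ to $n+1$ on any orbit in the coordinate neighborhood of $\mathcal F$:

- The first line persists by (C.5), (C.6) and $\Delta(1/\kappa)=e\gamma^2+O(\kappa)$.
- The bound on $t_n$ gives $|a_{0,n}|<\delta$. Then (D.3) yields $|\Delta\psi|\le C\delta|\psi|/n+C/n^2$, which preserves the lower bounds on $|\psi|$ when $C\delta<1/8$.
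- By (D.2), $\Delta t_n\ge-Cn^{-5/4}$, which preserves the bound on $t_n$.

At one sufficiently late time, (D.5) holds for all nearby initial conditions by continuity. It then holds forever, so those orbits are good. The set of good initial conditions is therefore open. ∎

### D.4. Proof of Corollary 1

Necessity follows from Proposition 1. Conversely, the Menger–Nöbeling theorem [15] embeds every compact metric space of covering dimension $k$ in $\mathbb R^{2k+1}$, so Theorem 2 applies.

To obtain $y_1=0$, fix the parameters of the algorithm. The good initial conditions form a nonempty open set, so one of them gives a profile with rational probabilities $x_{i\alpha}\propto n_{i\alpha}$, where the $n_{i\alpha}$ are positive integers. Replace each action $\alpha$ by $n_{i\alpha}$ identical copies.

Splitting $q_{i\alpha}$ equally among the copies preserves (HG), and the same constants $G_i$ remain valid. From zero scores, the copies of an action always have equal probabilities, and their totals follow the chosen orbit of $\Gamma_K$. The two limit sets are therefore homeomorphic. ∎

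## References

[1] D. Legacci, P. Mertikopoulos, C. H. Papadimitriou, G. Piliouras and B. S. R. Pradelski. No-regret learning in harmonic games: Extrapolation in the face of conflicting interests. *NeurIPS*, 2024. arXiv:2412.20203.

[2] O. Candogan, I. Menache, A. Ozdaglar and P. A. Parrilo. Flows and decompositions of games: Harmonic and potential games. *Mathematics of Operations Research*, 36(3):474–503, 2011.

[3] J. Abdou, N. Pnevmatikos, M. Scarsini and X. Venel. Decomposition of games: Some strategic considerations. *Mathematics of Operations Research*, 47(1):176–208, 2022.

[4] I. Anagnostides, I. Panageas, G. Farina and T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

[5] N. Zhou, J. Dong and B. Wang. Pointwise convergence in games with conflicting interest. arXiv:2505.15454, 2025.

[6] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono and J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560, 2026.

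[7] J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.

[8] G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[9] K. Sigmund. On dynamical systems with the specification property. *Transactions of the American Mathematical Society*, 190:285–299, 1974.

[10] O. Bournez and A. Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science*, 16(1), 2020. arXiv:1702.08328.

[11] D. S. Graça, M. L. Campagnolo and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics*, 40(3):330–349, 2008.

[12] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31:53–98, 1979.

[13] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *Journal of Dynamics and Differential Equations*, 8:141–176, 1996.

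[14] P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar and G. Piliouras. Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile. *ICLR*, 2019.

[15] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
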